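# A One-Level Penalty Transformation That Preserves the Landscape of Tame Stackelberg Problems With a Convex Follower

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We transform the static Stackelberg problem with a convex follower into the minimization of one explicit penalty function over a box. The variables are bounded. The data are continuous and definable in an o-minimal structure, and the follower's functions are continuously differentiable in the follower's variable. No constraint qualification, interior point or uniqueness of the response is assumed. With $N$ leader variables, the function contains $N+1$ auxiliary followers, each penalized on its own scale. At every level, with finitely many exceptions, its sublevel set is homotopy equivalent to that of the Stackelberg problem once the parameters are sufficiently separated. Thus the valleys of the problem, and the way they merge, are recovered along with its optimal value. One simultaneous updating rule serves all semialgebraic or analytic data. The function evaluates the data at $N+2$ points. We also show that no transformation based on boundedly many derivatives in the follower's variable, at $N$ or fewer points, can recover even the optimal value throughout the class.**

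## I. Introduction and Motivation

Consider the Stackelberg problem

$$\min_{(x,y)} F(x,y) \tag{1a}$$

$$\text{subject to } x\in X,\quad G(x,y)\le 0, \tag{1b}$$

$$y\in\operatorname{argmin}\{f(x,z)\mid z\in Y,\ g(x,z)\le 0\}, \tag{1c}$$

where $X=[0,1]^N$, $Y=[0,1]^n$, and $G$ and $g$ are vector valued. Let $A$ be its feasible set and let $v=\inf_A F$, with $v=+\infty$ if $A$ is empty. We make two assumptions.

i) $F,G,f,g$ are continuous on $X\times Y$. The function $f$ and the components of $g$ are convex and differentiable in $y$, and $\nabla_y f,\nabla_y g$ are continuous.

ii) These functions are definable in one o-minimal structure on the real field.

Assumption ii) holds for semialgebraic functions, for functions analytic near $X\times Y$, and for finite expressions in these, exponentials and logarithms [12], [16]. The boxes are no restriction when $\{G\le0,\ g\le0\}$ is compact. One encloses that set in the interior of a box, and by convexity the added bounds do not change which of its points are optimal for the follower.

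Aiyoshi and Shimizu [1] reduced such a problem to one level by giving the follower a barrier and penalizing the resulting stationarity equation. They proved that global minimizers accumulate at solutions of (1) when all parameters are updated together. Their proof uses a unique response, strictly feasible points, and linearly independent active gradients. They also pointed out that the transformed problem is nonconvex, so that a descent method has to be restarted from several points.

This raises a question that convergence of global minimizers does not answer. Can one obtain a one-level function whose valleys are exactly those of the Stackelberg problem, and can this be done without regularity of the follower?

The obstacle is that, without Slater's condition, the follower's optimal value can jump, and $A$ need not be closed. A penalized follower then approximates the true one at each $x$, but not uniformly. The leader can move, as the parameter changes, to wherever the approximation is still wrong.

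Our remedy is to test the proposed response against several penalized followers at once. Write $[a]_+=\max\{a,0\}$ and put

$$p(x,z;t)=f(x,z)+t\sum_i[g_i(x,z)]_+^3, \tag{2}$$

$$R(x,z;t)=\sum_{l=1}^n\Big(z_l^2\,[\partial p/\partial z_l]_+^2+(1-z_l)^2\,[-\partial p/\partial z_l]_+^2\Big). \tag{3}$$

By convexity, $R=0$ exactly when $z$ minimizes $p(x,\cdot\,;t)$ over $Y$. For $w=(x,y,z_0,\dots,z_N)$ in the box $D=X\times Y^{N+2}$, define

$$\begin{aligned}P(w)={}&\|[G(x,y)]_+\|^2+\|[g(x,y)]_+\|^2\\&+\sum_{j=0}^N\Big(R(x,z_j;t_j)+[f(x,y)-p(x,z_j;t_j)-\epsilon_j]_+^2\Big).\end{aligned} \tag{4}$$

The transformed problem is

$$\min_{w\in D}\ Q(w),\qquad Q(w)=F(x,y)+sP(w). \tag{5}$$

It contains no inner optimization and no constraints other than simple bounds. The function $Q$ is $C^1$ when the data are $C^2$. Its parameters are listed in the order

$$\tau=(1/\epsilon_0,\ t_0,\ 1/\epsilon_1,\ t_1,\ \dots,\ 1/\epsilon_N,\ t_N,\ s), \tag{6}$$

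and each entry is taken large relative to those before it.

Theorem 1 states that, under i) and ii), for all but finitely many $c$, the set $\{Q\le c\}$ is then homotopy equivalent to $A\cap\{F\le c\}$. The equivalences commute with raising the level. If the structure in ii) is polynomially bounded, as it can be taken to be for semialgebraic or analytic data, the single rule

$$\tau_i^k=\exp\big((\log k)^i\big),\qquad i=1,\dots,2N+3, \tag{7}$$

works for every problem. Under this rule $\min Q\to v$, and local minimizers with bounded values and nonvanishing depth accumulate only at bottoms of true valleys. Theorem 2 shows that the number of evaluation points in (5) is optimal to within one, among transformations that use finitely many derivatives in $y$ at the current $x$.

Earlier one-level approaches depend on regularity or on special structure. The Kuhn–Tucker reformulation can lose global solutions without Slater's condition, and can add local solutions even with it [2]. The recent barrier analysis [3] assumes both Slater's condition and linear independence; see [4] on such assumptions. Local minimizers of a gap penalty can tend to a local maximizer [5]. The topology of sublevel sets is described in [6] for complementarity programs under a linear independence condition. The value function formulation [7] needs no qualification, but it retains the inner problem. Exact optimality systems without qualification are known for particular classes, such as semidefinite programs [8]. General smooth data can be very pathological [9], which motivates ii).

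The use of alternating, separated scales comes from Gabrielov and Vorobjov [10], who approximate a definable set by a union of compact sets built in this way. They obtain surjections of homotopy groups in general, and a homotopy equivalence under an additional hypothesis on the approximating family. Their conjecture for general families was proved in dimension two in [11], by triangulating the family. The set needed here is essentially the complement of such a union, with no additional hypothesis available. Our proof works in every dimension because it avoids that triangulation. We make no claim about their conjecture for the unions themselves.

## II. Theoretical Results

Assumptions i) and ii) hold throughout. "Equivalence" means homotopy equivalence, and $B(a,\rho)$ is a closed ball. We use the following published facts; for a)–d) see [12], [13].

a) Definable sets admit cylindrical cell decompositions. They have finitely many components, each path connected, and have the homotopy type of CW complexes. A weak equivalence between them is therefore an equivalence. For a definable function on a nonempty definable set, the closure of the set of its discontinuities has smaller dimension than its domain.

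b) *Hardt triviality:* The parameter space of a definable family of pairs of sets splits into finitely many cells, over each of which the family is homeomorphic, fiber by fiber, to a product.

c) If $E$ is definable and $a\in E$, then $E\cap B(a,\rho)$ is contractible for all small $\rho>0$.

d) If $\sigma\ge0$ is continuous and definable on a compact definable set, then $\{\sigma=0\}\subset\{\sigma\le\delta\}$ is an equivalence for all small $\delta>0$.

e) A continuous surjection between compact definable sets whose fibers are convex is an equivalence. This is a case of Smale's theorem [14], applied to each component.

f) In a polynomially bounded structure, for each definable $\varphi(b,t)$ there is one integer $d$ such that, for every $b$, $\varphi(b,t)<t^d$ for all large $t$ [15], [16].

A statement about $(\tau_1,\dots,\tau_l)\in(1,\infty)^l$ is said to hold *ultimately* if

$$\exists a_1\ \forall\tau_1>a_1\ \ \exists a_2\ \forall\tau_2>a_2\ \cdots\ \exists a_l\ \forall\tau_l>a_l$$

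it is true. Finitely many statements that hold ultimately also hold ultimately together.

Taking the top cell at each stage of a cylindrical decomposition gives a *tail cell*

$$\Omega=\{\tau\mid \tau_i>\varphi_i(\tau_1,\dots,\tau_{i-1}),\ i=1,\dots,l\},$$

where the $\varphi_i$ are continuous and definable. The statement $\tau\in\Omega$ holds ultimately, so every ultimately true statement holds at some point of $\Omega$. We need two consequences.

(U1) Every definable family of pairs is trivial over some tail cell. A topological property of the pair holds ultimately if and only if it holds at one point of this cell, and it then holds on the whole cell.

(U2) The projection $\Omega_i$ of $\Omega$ on the first $i$ coordinates is open. If $\Gamma\subset\Omega_i$ is compact, then $\Gamma\times\{\tau'\}\subset\Omega$ ultimately in the remaining coordinates $\tau'$. To see this, maximize each successive $\varphi_j$ over $\Gamma$.

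If a level $c\in\mathbb R$ is added as a first coordinate, finitely many values of $c$ divide the line into open intervals, and there is such a cell over each interval. Property (U2) applies to these cells too.

*Lemma 1:* Let the family $S_\tau$ be trivial over $\Omega$. Let $\gamma:[0,1]\to\Omega$ be a path along which the sets increase. Then $S_{\gamma(0)}\subset S_{\gamma(1)}$ is an equivalence.

*Proof:* Put $T=\{(\zeta,\theta)\mid \zeta\in S_{\gamma(\theta)}\}$. By triviality, the inclusion of the fiber $\theta=0$ in $T$ is an equivalence. Moving $\theta$ up to $1$ deforms $T$ onto its last fiber, so the projection $T\to S_{\gamma(1)}$ is also an equivalence. The composite is the given inclusion. ∎

We now describe the set selected by the penalty. Write $\zeta=(x,y)$ and

$$Z=\{\zeta\in X\times Y\mid G(\zeta)\le0,\ g(\zeta)\le0\}.$$

Let $X_0$ be the projection of $Z$ on $X$. For $x\in X_0$, let $V(x)$ be the follower's optimal value and let $V_t(x)=\min_{z\in Y}p(x,z;t)$.

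The function $V_t$ is continuous in $x$, nondecreasing in $t$, and at most $V$. For fixed $x$, accumulation points of the minimizers as $t\to\infty$ are feasible for the follower, so $V_t(x)\to V(x)$. Hence, on $Z$,

$$u_t:=f-V_t\ \downarrow\ u:=f-V\ge0,\qquad A=\{\zeta\in Z\mid u(\zeta)=0\}. \tag{8}$$

For $q$ pairs of parameters, ordered as in (6), put

$$K_q=\{\zeta\in Z\mid u_{t_j}(\zeta)\le\epsilon_j,\ j=0,\dots,q-1\},\qquad K_0=Z.$$

These sets are compact. In general they neither contain $A$ nor lie in $A$.

Call $a\in Z$ *$q$-regular* if, for every sufficiently small $\rho>0$, the inclusion

$$A\cap K_q\cap B(a,\rho)\ \subset\ K_q\cap B(a,\rho) \tag{9}$$

is ultimately an equivalence. Both sets may be empty. We shall show that every point is $(N+1)$-regular, beginning with the feasible points.

*Lemma 2:* Let $a\in A$, and let $E\subset Z$ be definable with $a\in E$. For every $q\ge0$ and all small $\rho$, the set $E\cap K_q\cap B(a,\rho)$ is ultimately contractible. In particular, $a$ is $q$-regular for every $q$.

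*Proof:* The case $q=0$ is c). Assume the assertion for $q$. Separate the first pair of parameters from the remaining ones $\tau'$, and consider

$$S(\alpha,\beta,t,\tau')=E\cap B(a,1/\alpha)\cap\{u_t\le1/\beta\}\cap K_q(\tau').$$

Let $\Omega$ be a tail cell over which this family is trivial, and fix $(\alpha,\beta)\in\Omega_2$.

Since $u(a)=0$, there is $t^*$ with $u_{t^*}(a)<1/\beta$. Choose $\alpha'>\alpha$ so large that $u_{t^*}\le1/\beta$ on $Z\cap B(a,1/\alpha')$ and the induction hypothesis applies to the radius $1/\alpha'$. For $t\ge t^*$,

$$S(\alpha',\beta,t,\tau')=E\cap B(a,1/\alpha')\cap K_q(\tau'), \tag{10}$$

and this set is ultimately contractible. The point $(\alpha',\beta)$ need not belong to $\Omega_2$.

Choose $\beta'>\beta$ larger than the maximum of $\varphi_2$ on $[\alpha,\alpha']$. The polygonal path

$$(\alpha',\beta')\to(\alpha,\beta')\to(\alpha,\beta)$$

lies in $\Omega_2$, and the sets increase along it. By (U2) and Lemma 1, ultimately in $(t,\tau')$, the composite inclusion

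$$S(\alpha',\beta',t,\tau')\subset S(\alpha',\beta,t,\tau')\subset S(\alpha,\beta,t,\tau')$$

is an equivalence. It factors through the contractible set (10), so the last set is contractible. By (U1), this holds over all of $\Omega$, which completes the induction.

The final assertion follows by taking $E=Z$ and $E=A$. ∎

The next lemma passes from local to global information. Its subdivision argument is the usual one for theorems of Vietoris type, as in [14].

*Lemma 3:* Let $C\subset C'\subset Z$ be fixed definable sets, with $C$ compact and $C'$ a neighborhood of $C$ in $Z$. Suppose that every point of $C$ is $q$-regular. Put $S=K_q\cap C$ and $S'=K_q\cap C'$. If $S\subset S'$ and $A\cap S\subset A\cap S'$ are ultimately equivalences, then so is $A\cap S\subset S$.

*Proof:* We may assume $C\ne\emptyset$. Fix an integer $d\ge0$, and let $\Delta$ be a $d$-dimensional disk. We first prove that the following holds ultimately:

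(∗) Every map $h:(\Delta,\partial\Delta)\to(S,A\cap S)$ can be deformed in $S'$, keeping $\partial\Delta$ fixed, to a map into $A\cap S'$.

Call a ball $B$ *good* if $Z\cap B\subset C'$ and (9) is ultimately an equivalence for $B$. All small balls centered at a given point of $C$ are good.

For $l=d,d-1,\dots,0$ in turn, choose a finite family $\mathcal B_l$ of good balls whose interiors cover $C$. Then choose $\lambda_l>0$ such that every set that meets $C$ and has diameter at most $5\lambda_l$ lies in a member of $\mathcal B_l$. For $l<d$, require that $\lambda_l$ and the radii in $\mathcal B_l$ be at most $\lambda_{l+1}$. Only finitely many balls occur, so ultimately (9) is an equivalence for all of them. Fix such parameters.

Given $h$, triangulate $\Delta$ so that the image of each simplex has diameter at most $\lambda_0$. We construct the deformation on $\sigma\times[0,1]$ by induction on $l=\dim\sigma$. Its image is to lie in $K_q\cap B$ for some $B\in\mathcal B_l$, and $\sigma\times\{1\}$ is to be mapped into $A$. On simplices of $\partial\Delta$ we use the constant deformation.

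For any other $l$-simplex $\sigma$, the map is already defined on

$$(\sigma\times\{0\})\cup(\partial\sigma\times[0,1]). \tag{11}$$

The track of each facet has diameter at most $2\lambda_l$ and meets $h(\sigma)$. So the image of (11) meets $C$, has diameter at most $5\lambda_l$, and lies in some $B\in\mathcal B_l$. The set (11) is an $l$-disk whose boundary is mapped into $A\cap K_q\cap B$. Since (9) is an equivalence, the map extends over $\sigma\times[0,1]$ within $K_q\cap B$, with the top face in $A$. This proves (∗).

The two assumed equivalences identify the components and relative homotopy sets of $(S,A\cap S)$ with those of $(S',A\cap S')$. For $d=0$, (∗) therefore shows that every component of $S$ meets $A$. For $d\ge1$, it shows that $\pi_d(S,A\cap S)$ is trivial at every base point.

Each of these conclusions holds ultimately. By (U1), all of them hold throughout one tail cell, namely one that trivializes $(S,A\cap S)$. There the inclusion is a weak equivalence, and hence an equivalence. ∎

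Each additional follower now removes one dimension from the set of leader decisions where the approximation may fail.

*Lemma 4:* Every point of $Z$ is $(N+1)$-regular.

*Proof:* Starting from the compact set $X_0$, let $X_{q+1}$ be the closure of the set of discontinuities of $V|_{X_q}$. By a), $X_{N+1}=\emptyset$. Put $Z_q=Z\cap(X_q\times Y)$. These sets are closed, and $u|_{Z_q}$ is continuous at every point of $Z_q\setminus Z_{q+1}$.

We prove by induction that every point of $Z\setminus Z_q$ is $q$-regular. For $q=0$ there is nothing to prove. Assume the assertion for $q$, and let $a\in Z\setminus Z_{q+1}$. By Lemma 2, we may suppose that $u(a)>0$.

There are $\rho_0,\delta>0$ such that

$$u>\delta\quad\text{on } Z_q\cap B(a,\rho_0). \tag{12}$$

This follows from continuity if $a\in Z_q$. Otherwise the intersection is empty for small $\rho_0$.

Put $C(\alpha,\beta,t)=Z\cap B(a,1/\alpha)\cap\{u_t\le1/\beta\}$. Let $\Omega$ be a tail cell that trivializes the pair formed by $C(\alpha,\beta,t)\cap K_q(\tau')$ and its intersection with $A$. Choose $(\alpha,\beta,t)\in\Omega_3$ with $1/\alpha<\rho_0$ and $1/\beta<\delta$, and set $C=C(\alpha,\beta,t)$. Since $u_t\ge u$, (12) shows that $C$ misses $Z_q$. All its points are therefore $q$-regular.

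For $\theta<1$ close to $1$, the segment from $(\alpha,\beta,t)$ to $(\theta\alpha,\theta\beta,t)$ lies in $\Omega_3$. The set $C'=C(\theta\alpha,\theta\beta,t)$ is a neighborhood of $C$ in $Z$. By (U2) and Lemma 1, the remaining hypotheses of Lemma 3 hold.

Consequently $A\cap C\cap K_q(\tau')\subset C\cap K_q(\tau')$ is an equivalence ultimately in $\tau'$. It is thus an equivalence at a point of $\Omega$, and by (U1) at all points of $\Omega$. This says that $a$ is $(q+1)$-regular. ∎

*Lemma 5:* If the structure is polynomially bounded, every tail cell in $(1,\infty)^l$ contains the point $\tau^k$ with $\tau_i^k=\exp((\log k)^i)$ for all large $k$.

*Proof:* The case $l=1$ is clear. For $l>1$, fact f) gives an integer $d$ such that, ultimately,

$$(\tau_1,\dots,\tau_{l-1})\in\Omega_{l-1},\qquad \varphi_l(\tau_1,\dots,\tau_{l-1})<\tau_{l-1}^d.$$

This is a definable condition, so it holds on a tail cell. By induction it holds along the sequence for large $k$. Finally, $\tau_l^k>(\tau_{l-1}^k)^d$ for large $k$. ∎

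We can now state the main result. It includes an arbitrary function $H$, which allows the comparison to be localized. The choice $H=F$ gives the full sublevel sets. Put $K=K_{N+1}$ and $L=\{w\in D\mid P(w)=0\}$.

*Theorem 1:* Assume i) and ii). Let $H$ be continuous and definable on $X\times Y$, and put $W_c=\{F\le c,\ H\le c\}$. For all but finitely many real $c$, the four maps

$$A\cap W_c\ \hookleftarrow\ A\cap K\cap W_c\ \hookrightarrow\ K\cap W_c\ \longleftarrow\ L\cap(W_c\times Y^{N+1})\ \hookrightarrow\ \{w\in D\mid Q\le c,\ H\le c\} \tag{13}$$

are ultimately equivalences. Here the third map is the projection on $(x,y)$. In particular, for all but finitely many $c$, ultimately

$$\{Q\le c\}\ \simeq\ A\cap\{F\le c\}.$$

The maps commute with the inclusions obtained by raising $c$ or dropping the condition on $H$. If the structure is polynomially bounded, then for each such $c$ the maps are equivalences under rule (7) for all large $k$.

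*Proof:* Commutation is immediate, since the maps are inclusions and a projection. We treat them from left to right.

*Retention of the Feasible Set:* Let $E\subset A$ be definable and fix $\epsilon>0$. The sets $E\cap\{u_t\le\epsilon\}$ increase with $t$. By b) and Lemma 1, the inclusions between them are equivalences for large $t$.

By (8) and Dini's theorem, each compact subset of $E$ lies in one of these sets. This applies to the image of any sphere or homotopy in $E$. Hence $E\cap\{u_t\le\epsilon\}\subset E$ is an equivalence for all large $t$. Apply this $N+1$ times, starting with $E=A\cap W_c$ and adding the conditions $u_{t_j}\le\epsilon_j$ in order. The first map is then ultimately an equivalence.

*Removal of the False Responses:* Trivialize the pair $(K\cap W_c,\ A\cap K\cap W_c)$, with $c$ as the first parameter. Exclude the finitely many division points on the $c$-axis. Given any other $c$, take $c'>c$ in the same interval.

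The set $C'=Z\cap W_{c'}$ is a neighborhood in $Z$ of the compact set $C=Z\cap W_c$. Property (U2), applied to $[c,c']$, and Lemma 1 give the two equivalences required in Lemma 3. Lemma 4 gives regularity. So the second map is ultimately an equivalence.

*Elimination of the Auxiliary Followers:* By (3) and (4), $w\in L$ exactly when $(x,y)\in K$ and each $z_j$ minimizes $p(x,\cdot\,;t_j)$ over $Y$. The third map is therefore a surjection between compact definable sets, with convex fibers. By e), it is an equivalence for all parameters.

*Passage to a Finite Penalty:* Fix all parameters except $s$, and consider the compact set

$$T=\{(w,\sigma)\in D\times[0,1]\mid (x,y)\in W_c,\ P(w)\le\sigma\,(c-F(x,y))\}.$$

Its fibers increase with $\sigma$. The fiber at $0$ is the fourth set in (13), and the fiber at $1/s$ is the fifth. By d), the inclusion of the zero fiber in $T\cap\{\sigma\le1/s\}$ is an equivalence for large $s$. The projection of the latter set onto its last fiber is an equivalence, as in Lemma 1. Their composite is the fourth map.

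Finally, by (U1), each of the three inclusions is an equivalence throughout a tail cell. Lemma 5 gives the assertion about (7). ∎

To express the theorem in terms of minimizers, let $\eta>0$. Say that $w$ has *depth at least $\eta$* if it minimizes $Q$ over its own component of $\{Q\le Q(w)+\eta\}$. Such a point is a local minimizer from which one must climb by more than $\eta$ to reach a lower value. Let $Q^k$ denote (5) under rule (7).

*Corollary:* Assume i) and ii), with a polynomially bounded structure.

1) $\min_D Q^k\to v$. If $A\neq\emptyset$, the $(x,y)$-parts of global minimizers accumulate only at points of $\operatorname{cl}A$ where $F=v$.

2) Let $w^k$ have depth at least a fixed $\eta>0$ for $Q^k$. Suppose that, along a subsequence, $(x^k,y^k)\to a$ and $Q^k(w^k)\to c^*\in\mathbb R$. Then, for some $c>c^*$, there is a component $E$ of $A\cap\{F\le c\}$ with

$$a\in\operatorname{cl}E,\qquad F(a)=c^*=\inf_E F.$$

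3) If $A$ is closed, every limit $a$ in 2) is a local solution of (1). Conversely, every strict local solution is such a limit for some $\eta>0$.

The set $A$ is closed, for example, when the follower satisfies Slater's condition at each $x\in X_0$, since $V$ is then continuous.

*Proof:* All levels below are chosen outside the exceptional sets of Theorem 1.

For 2), take $c\in(c^*,c^*+\eta)$. For large $k$, $w^k$ minimizes $Q^k$ on its component $E^k$ of $\{Q^k\le c\}$. Under (13), this component corresponds to a component $E$ of $A\cap\{F\le c\}$. There are finitely many of these, so we may keep $E$ fixed along a further subsequence.

If $E$ contained a point with $F<c^*$, then $E^k$ would meet $\{Q^k\le c'\}$ for a fixed $c'<c^*$ and all large $k$. This is impossible, so $\inf_EF\ge c^*$.

Now apply Theorem 1 with $H(\zeta)=c^*+\|\zeta-a\|$, at a level $c^*+\rho<c$ with $\rho>0$. For large $k$, $w^k$ lies in the last set of (13). Its component there corresponds to a nonempty subset of $A\cap B(a,\rho)$, which lies in $E$ by commutation. Since $\rho$ can be arbitrarily small, $a\in\operatorname{cl}E$. Also $F(a)\le c^*$, because $F\le Q^k$. This proves 2).

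For 1), at each nonexceptional level and for large $k$, the set $\{Q^k\le c\}$ is empty exactly when $A\cap\{F\le c\}$ is empty. This gives convergence of the values. The assertion on minimizers follows from 2).

For 3), $E$ is closed, so $a\in E$. It is also relatively open in $A\cap\{F\le c\}$. Hence no point of $A$ near $a$ has a smaller value.

Conversely, let $a$ be the unique minimizer of $F$ on $A\cap B(a,\rho)$. Choose $c>F(a)$ below the minimum of $F$ on $A\cap\partial B(a,\rho)$. The component $E$ of $A\cap\{F\le c\}$ containing $a$ lies inside the ball. Let $w^k$ minimize $Q^k$ on the corresponding component of $\{Q^k\le c\}$. Comparing levels just above and below $F(a)$ gives $Q^k(w^k)\to F(a)$. So $w^k$ eventually has depth at least $(c-F(a))/2$. The localization argument above places every accumulation point of $(x^k,y^k)$ in $E$, with value $F(a)$. That point must be $a$. ∎

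It remains to ask whether some other construction could avoid the growth with $N$. Fix $r\ge1$. Let $J(x,z)$ list the values and the $y$-derivatives, up to order $r$, of $F,G,f,g$ at $(x,z)$. A *pointwise transformation of order $r$ with $q$ evaluation points* is a sequence of problems

$$v^k=\inf_{x,z_1,\dots,z_q,\omega}\ \Theta^k\big(z_1,\dots,z_q,\omega,J(x,z_1),\dots,J(x,z_q)\big). \tag{14}$$

Here $x\in X$, $z_i\in Y$, and $\omega$ stands for any further variables, such as multipliers. The $\Theta^k$ are arbitrary extended-real functions, fixed independently of the problem. Constraints can be encoded by the value $+\infty$. The restriction is that $x$ and the data enter only through $J$.

The function of [1] and the Kuhn–Tucker reformulation have $q=r=1$. Problem (5) has $q=N+2$ and $r=1$.

*Theorem 2:* For all $N,r\ge1$, there are two problems (1) with $n=1$ and optimal values $0$ and $1$, such that no pointwise transformation of order $r$ with $q\le N$ satisfies $v^k\to v$ for both. Their data are semialgebraic, satisfy i), and have continuous $y$-derivatives up to order $r$.

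*Proof:* In both problems take $F=y$, $G=y(1-y)$ and $f=-y$. Put $d=r+1$. In the first problem take $g=y^d$. The response is always $0$, so $v=0$.

For the second, let $\ell_\xi(e)=\xi^{d-1}(de-(d-1)\xi)$ be the tangent to $e\mapsto e^d$ at $\xi$. Define

$$\Xi(x)=\{0\}\cup\bigcup_{i=1}^N[x_i/4,\,2x_i],\qquad b(x,e)=\max_{\xi\in\Xi(x)}\ell_\xi(e)\quad(e\ge0).$$

The function $b$ is continuous and convex in $e$. It satisfies $0\le b\le e^d$, with $b=e^d$ on $\Xi(x)$.

Let $\kappa(\theta)$ be the multiple of $[(\theta-\frac12)(\frac32-\theta)]_+^d$ for which $\int\theta^d\kappa(\theta)\,d\theta=1$. Set

$$g(x,y)=\int b(x,\theta y)\,\kappa(\theta)\,d\theta .$$

This function is convex in $y$. It is semialgebraic, because the integrand is piecewise polynomial in $\theta$, with boundedly many pieces whose coefficients and endpoints are semialgebraic in $(x,y)$.

For $y>0$, substitute $e=\theta y$ and differentiate the kernel. This shows that $\partial_y^jg$ is continuous and is $O(y^{d-j})$ uniformly in $x$, for $0\le j\le r$. These derivatives therefore extend continuously by zero at $y=0$.

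If $x=0$, then $g(x,\cdot)=0$ and the response is $1$. Otherwise let $\mu$ be the smallest positive coordinate of $x$. Then $b(x,e)=0$ for $e\le\mu/8$, so $g(x,y)=0$ for $y\le\mu/12$. The response is thus always positive. The constraint $G\le0$ forces $y=1$, and $v=1$.

Given $z_1,\dots,z_q$ with $q\le N$, choose $x$ with $x_i=z_i$ for $i\le q$. If $z_i>0$, then $g(x,y)=y^d$ for $y$ near $z_i$. If $z_i=0$, both functions vanish there together with their first $r$ derivatives. Hence every list of arguments of $\Theta^k$ that occurs for the first problem also occurs for the second. For each $k$, the second value of (14) is at most the first, so they cannot tend to $1$ and $0$, respectively. ∎

## III. Examples

*Example 1:* This example shows that no auxiliary follower can be dropped from (4), even for polynomial data. Take $n=1$ and

$$F=y,\qquad G=y(1-y),\qquad f=-y,\qquad g_i=x_i(y-x_i),\quad i=1,\dots,N.$$

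The response is the smallest positive coordinate of $x$, or $1$ if $x=0$. Hence $v=1$.

Suppose that only $N$ auxiliary followers are used, and number them $1,\dots,N$. The leader chooses $x_j=\epsilon_j/2$ and proposes $y=0$. This point lies in $Z$, and

$$u_{t_j}(x,0)\le x_j+\max_{e\ge0}\,(e-t_jx_j^3e^3)\le x_j+(t_jx_j^3)^{-1/2}\le\epsilon_j$$

as soon as $t_j\epsilon_j^5\ge32$. Thus ultimately $\min Q=0$. Each leader variable has been used to deceive one follower. With $N+1$ followers, the Corollary gives $\min Q^k\to1$.

*Example 2:* Let $N=n=1$, with no constraint $G$, and take

$$F=x+y,\qquad f=-y,\qquad g=(x-\tfrac12)^2y.$$

The response is $0$ for $x\ne\frac12$ and $1$ for $x=\frac12$. The set $A$ consists of two half-open segments and an isolated point. The infima of $F$ on these pieces are $0$, $\frac12$ and $\frac32$.

Apart from finitely many levels, Theorem 1 shows that for large $k$ the set $\{Q^k\le c\}$ has one component when $0<c<\frac12$, two when $\frac12<c<\frac32$, and three when $c>\frac32$. Each is contractible. The two segments are joined in $\operatorname{cl}A$, so the continuous function $Q^k$ reproduces the topology of $A$ itself, which differs from that of its closure.

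The results have the following limits. They do not exclude false local minimizers whose depth tends to zero or whose values tend to infinity. When $A$ is not closed, a limit of minimizers may lie in $\operatorname{cl}A\setminus A$; the infimum need not be attained at all. Rule (7) is independent of the problem, but the index from which it succeeds is not. The separated scales also make (5) ill conditioned, and no numerical efficiency is claimed. Whether $N+1$ evaluation points, rather than $N+2$, can preserve the whole landscape is left open.

## References

[1] E. Aiyoshi and K. Shimizu, "A solution method for the static constrained Stackelberg problem via penalty method," *IEEE Trans. Automat. Contr.*, vol. AC-29, pp. 1111–1114, 1984.

[2] S. Dempe and J. Dutta, "Is bilevel programming a special case of a mathematical program with complementarity constraints?" *Math. Program.*, vol. 131, pp. 37–48, 2012.

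[3] X. Jiang, J. Li, M. Hong, and S. Zhang, "A barrier function approach for bilevel optimization with coupled lower-level constraints: Formulation, approximation and algorithms," arXiv:2410.10670.

[4] X. Jiang, C. He, M. Hong, and S. Zhang, "On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem," arXiv:2605.14409.

[5] "On local minimizers of the gap penalty for generalized bilevel programs," arXiv:2612.32369.

[6] H. Th. Jongen, J.-J. Rückmann, and V. Shikhman, "MPCC: Critical point theory," *SIAM J. Optim.*, vol. 20, pp. 473–484, 2009.

[7] J. J. Ye and D. L. Zhu, "Optimality conditions for bilevel programming problems," *Optimization*, vol. 33, pp. 9–27, 1995.

[8] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications," *Math. Program.*, vol. 77, pp. 129–162, 1997.

[9] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, "Geometric and computational hardness of bilevel programming," arXiv:2407.12372.

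[10] A. Gabrielov and N. Vorobjov, "Approximation of definable sets by compact families, and upper bounds on homotopy and homology," *J. London Math. Soc.*, vol. 80, pp. 35–54, 2009.

[11] S. Basu, A. Gabrielov, and N. Vorobjov, "Triangulations of monotone families I: Two-dimensional families," *Proc. London Math. Soc.*, vol. 111, pp. 1013–1051, 2015.

[12] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge: Cambridge Univ. Press, 1998.

[13] M. Coste, *An Introduction to O-minimal Geometry*. Pisa: Istituti Editoriali e Poligrafici Internazionali, 2000.

[14] S. Smale, "A Vietoris mapping theorem for homotopy," *Proc. Amer. Math. Soc.*, vol. 8, pp. 604–610, 1957.

[15] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, pp. 79–94, 1994.

[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, pp. 497–540, 1996.
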